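\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks[1]

\begin{document}

\title{The core of multi-product distribution chains\\ with cost complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noncompeting retailers who share the economies of scale of a single product can always divide their joint profit in a stable way. We study chains with several products whose joint cost exhibits complementarities, meaning that incremental costs do not rise with the volumes already ordered. Each supplier makes one product, and production costs and wholesale bills are concave. We prove that with two products the core is always nonempty. Nothing is asked of the retailers beyond compact order sets and upper semicontinuous revenues, and the joint cost need not be separable or concave. An explicit core allocation pays every supplier whose marginal contribution is positive. For retailers sharing a two-product technology, the result extends to nontransferable utility, and complementarities are necessary if stability is required at every level of previously committed volume. With three products the core can be empty. We show that with $d$ products, $3d$ times the joint profit always suffices to satisfy all coalitions, whatever the number of firms. The factor is at most $d$ when costs are separable by product, and even then it cannot be lowered below $d-1$. If unit prices are only assumed to be nonincreasing, two products and $n$ retailers can already require a factor larger than $\sqrt{n}-1$.

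\bigskip\noindent\textbf{Key words:} distribution chains, multiple products, cost complementarities, core, cost of stability

\noindent\textbf{AMS Subject classification:} 91A12, 90B06, 91B38
\end{abstract}

\newpage

\section{Introduction}

Firms in a distribution chain gain from cooperation because large volumes are cheaper to produce, buy and handle. Cooperation lasts only if the gain can be divided so that no group of firms does better on its own. For chains with one product, such divisions exist under very weak conditions. This paper asks what happens when there are more products.

The question belongs to the theory of the core under increasing returns. Champsaur (1975) proved that the core is nonempty with one public good, and Mas-Colell (1980) did so for one private good produced at nonincreasing average cost. For several goods, Sharkey (1979) and Scarf (1986) obtained existence theorems that restrict both technology and preferences. The standard description of economies of scale and scope in a multi-product firm is \textit{cost complementarity}: incremental costs do not rise with the volumes already produced (Baumol et al., 1982). Sharkey (1982) and Topkis (1987) showed that it leads to a convex game when the goods are also complements for the buyers; see also Moulin (1988). This argument breaks down as soon as a buyer can substitute one good for another. Indeed, three goods with fixed charges are enough for an empty core, as is familiar from facility location games (Goemans and Skutella, 2004).

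In the supply chain literature, Guardiola et al. (2007) modeled cooperation between a supplier and noncompeting retailers, and Chen (2009) studied inventory centralization under quantity discounts. Both consider one product. Coviello et al. (2015) treat group buying of several products, but only against unilateral deviations. The recent characterization of the core of nonlinear optimization games by Du et al. (2026) requires an individually subadditive objective, which is the opposite of the economies of scale considered here. For games with an empty core, Bachrach et al. (2009) introduced the cost of stability. They showed that a superadditive game with $n$ players may need about $\sqrt n$ times its value to satisfy all coalitions, and never needs more.

Our starting point is the paper by Guardiola, Meca and Puerto (2023). They consider many retailers and many suppliers of one product, let cooperating suppliers share their technologies, and look for stable allocations that compensate the suppliers. Technology sharing makes the cost of the grand coalition depend on a single volume, and this is why their games are balanced (see Proposition \ref{prop:one}). So the number of suppliers is not what matters for stability. The relevant parameter is the number $d$ of volumes on which cost depends. We determine its effect for chains with cost complementarities, in which each supplier makes one product and retailers have arbitrary revenues.

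Our contributions are the following.
\begin{itemize}
\item \textit{With two products the core is always nonempty} (Theorem \ref{th:two}). The products may be substitutes for some retailers and complements for others, orders may be indivisible, and the joint cost need not be separable or concave. The theorem also covers any number of products when all but one are complements in demand, in the sense of condition (A) in Section 4. To our knowledge, the two-product case had not been settled.
\item For retailers who share a two-product technology, complementarity is exactly the condition for stability at every level of previously committed volume (Corollary \ref{cor:iff}), and transferable utility is not needed (Corollary \ref{cor:ntu}).
\item With two products, an explicit core allocation pays every supplier whose marginal contribution is positive (Theorem \ref{th:rule}).
\item \textit{With $d$ products, the worst-case budget that satisfies all coalitions is between $d-1$ and $3d$ times the joint profit}, for any number of firms. For costs that are separable by product it is between $d-1$ and $d$ times the joint profit (Theorem \ref{th:many}).
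\item Nonincreasing unit prices, which suffice for one product, guarantee essentially nothing for two: the general $\sqrt n$ bound is then asymptotically attained (Proposition \ref{prop:sqrt}).
\end{itemize}

Section 2 collects definitions. Section 3 presents the model and reduces stability to a property of optimal order plans. Section 4 treats two products, and Section 5 studies the resulting allocations. Section 6 deals with many products, and Section 7 lists what remains open.

\section{Preliminaries}

A TU-game is a pair $(I,v)$, where $I$ is a finite set of players and $v$ assigns a real number to each coalition $T\subseteq I$, with $v(\emptyset)=0$. We write $x(T)=\sum_{l\in T}x_l$. The core is the set of $x\in\R^I$ with $x(I)=v(I)$ and $x(T)\ge v(T)$ for all $T$. Following Bondareva (1963) and Shapley (1967), a game with a nonempty core is called balanced. It is totally balanced if all its subgames are balanced, and monotone if $v(T)\le v(T')$ whenever $T\subseteq T'$.

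The \textit{stability ratio} of a monotone game with $v(I)>0$ is
\[
\kappa(v):=\frac{1}{v(I)}\min\{x(I): x(T)\ge v(T)\text{ for all }T\subseteq I\}.
\]
Thus $\kappa(v)=1$ exactly when the game is balanced, and $(\kappa(v)-1)v(I)$ is the cost of stability of Bachrach et al. (2009).

For $a\in\R^I_+$ let $E(a):=\max_{T\subseteq I}\{v(T)-a(T)\}\ge 0$ be the largest excess. A coalition attaining it is \textit{critical} at $a$. We call the game \textit{pivotal} if, for every $a\in\R^I_+$ with $E(a)>0$, some player belongs to all coalitions that are critical at $a$.

Vectors are ordered by components, $\vee$ and $\wedge$ are the componentwise maximum and minimum, and $e_k$ is the $k$th unit vector. A function $f$ with values in $\R\cup\{-\infty\}$ is supermodular if $f(y)+f(y')\le f(y\vee y')+f(y\wedge y')$. We use the convention $\infty\cdot 0=0$.

A \textit{cost function} is a nondecreasing, lower semicontinuous function $C:\R^d_+\to\R_+$ with $C(0)=0$. In particular, fixed charges are allowed. It has \textit{complementarities} if
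\begin{equation}\tag{CC}
C(Q'+D)-C(Q')\le C(Q+D)-C(Q)\qquad\text{for all }0\le Q\le Q',\ D\ge 0.
\end{equation}
For smooth $C$, this says that all second partial derivatives are nonpositive. It holds for sums of concave functions of single volumes, or of nonnegative combinations of volumes such as total weight. It does not imply concavity, as $C(Q)=1-(1-Q_1)^+(1-Q_2)^+$ shows. We call $C$ \textit{separable} if $C(Q)=\sum_k C(Q_ke_k)$.

\begin{lemma}\label{lem:cc}
Let $C$ be a cost function satisfying (CC).
\begin{description}
\item[(P1)] $C(Q+D)\le C(Q)+C(D)$.
\item[(P2)] The right partial derivative $\lambda_k(Q)\in[0,\infty]$ of $C$ in coordinate $k$ exists and is finite if $Q_k>0$. For all $t\ge -Q_k$,
\[
C(Q+te_k)-C(Q)\le\lambda_k(Q)\,t .
\]
\item[(P3)] The function $(z_1,\dots,z_r)\mapsto -C(z_1+\dots+z_r)$ is supermodular.
\end{description}
\end{lemma}

\begin{proof}
(P1) is (CC) with the smaller vector equal to $0$. Taking $Q'=Q+D$ in (CC) shows that $C$ is midpoint concave in each coordinate. Being monotone, it is concave in each coordinate, which gives (P2). For (P3), apply (CC) with $Q=\sum_i(z_i\wedge z_i')$, $Q'=\sum_i z'_i$ and $D=\sum_i(z_i-z_i')^+$.
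\end{proof}

\section{Problems with multiple products}

A \textit{multi-product situation} (MP-situation) has $d$ products, a set $N=\{1,\dots,n\}$ of noncompeting retailers and a finite set $M$ of suppliers. Its elements are the following.
\begin{itemize}
\item Retailer $i$ chooses an order from a compact set $Z_i\subseteq\R^d_+$ that contains $0$. Its revenue $u_i:Z_i\to\R$ is upper semicontinuous, with $u_i(0)=0$.
\item Any coalition can buy a volume $Q_k$ of product $k$ at the wholesale bill $w_k(Q_k)$.
\item $M$ is the disjoint union of the possibly empty sets $M_1,\dots,M_d$. Supplier $j\in M_k$ makes product $k$, at total cost $c_j(Q_k)$.
\item The volumes $Q\in\R^d_+$ cause a joint cost $H(Q)$, for instance for shared production, transport or warehousing.
\end{itemize}
Here $w_k$, $c_j$ and $H$ are cost functions. The situation \textit{has complementarities} if $H$ satisfies (CC) and all $w_k$ and $c_j$ are concave.

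As in Guardiola et al. (2023), cooperating suppliers use the best of their technologies. A coalition whose set of suppliers is $S$ therefore has the cost function
\[
C_S(Q):=H(Q)+\sum_{k=1}^d\min\Big\{w_k(Q_k),\ \min_{j\in S\cap M_k}c_j(Q_k)\Big\}.
\]

\begin{definition}
The MP-game of an MP-situation has the player set $I=N\cup M$ and, for $R\subseteq N$ and $S\subseteq M$, the characteristic function
\[
v(R\cup S):=\max\Big\{\sum_{i\in R}u_i(z_i)-C_S\Big(\sum_{i\in R}z_i\Big): z_i\in Z_i\text{ for all }i\in R\Big\}.
\]
When $M=\emptyset$, $w_1=\dots=w_d=0$ and $H=C$, we call it the retailers' game with cost $C$.
\end{definition}

The maxima are attained, MP-games are monotone, and their subgames are MP-games.

By an \textit{ordering problem} we mean the problem of the grand coalition in a retailers' game. Its feasible solutions $z=(z_i)_{i\in N}$ are \textit{plans}, and $z(N)$ is the \textit{total} of the plan. Retailer $i$ is \textit{active} in $z$ if $z_i\ne0$. The largest excess of an MP-game is the value of such a problem. Given $a\in\R^I_+$, put $\tilde u_i(0):=0$, $\tilde u_i(z_i):=u_i(z_i)-a_i$ for $z_i\neq 0$, and
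\[
\tilde C(Q):=H(Q)+\sum_{k=1}^d\min\Big\{w_k(Q_k),\ \min_{j\in M_k}\big(a_j+c_j(Q_k)\big)\Big\}.
\]

\begin{lemma}\label{lem:red}
The ordering problem with revenues $\tilde u_i$ and cost $\tilde C$ has optimal value $E(a)$. Every coalition that is critical at $a$ contains all the active retailers of some optimal plan. If the situation has complementarities, then $\tilde C$ satisfies (CC).
\end{lemma}

\begin{proof}
Since $a\ge0$, each $\tilde u_i$ is upper semicontinuous. Since the sets $M_k$ are disjoint, $\tilde C(Q)=\min_{S\subseteq M}\{a(S)+C_S(Q)\}$.

Given a plan, let $R$ be its set of active retailers and let $S$ attain this minimum at its total. The value of the plan is at most the excess of $R\cup S$. Conversely, the optimal orders of any coalition $R\cup S$, completed with zeros, form a plan whose value is at least the excess of $R\cup S$. This proves the first two claims. The last one holds because a minimum of concave functions is concave.
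\end{proof}

Next we show how to stabilize a pivotal game. Fix an order of the players, say $1,\dots,|I|$. Let $E_{-l}(a)$ be the largest excess among the coalitions that do not contain $l$. Starting from $a^0=0$, define
\begin{equation}\label{eq:seq}
\xi_l:=E(a^{l-1})-E_{-l}(a^{l-1}),\qquad a^l:=a^{l-1}+\xi_le_l .
\end{equation}
We call $\xi$ the \textit{sequential allocation} for this order. Related procedures are studied by N\'u\~nez and Solymosi (2017) and Bahel (2019).

\begin{lemma}\label{lem:seq}
In a monotone pivotal game, every sequential allocation belongs to the core.
\end{lemma}

\begin{proof}
We have $\xi_l\ge0$ and $E(a^l)=E(a^{l-1})-\xi_l=E_{-l}(a^l)$. Hence some coalition that omits $l$ is critical at $a^l$. No excess falls by more than $\xi_l$ in step $l$, so a critical coalition stays critical in all later steps. It follows that every player is omitted by some coalition that is critical at $\xi$. As the game is pivotal, $E(\xi)=0$. By monotonicity $I$ is critical at $a^0$, hence also at $\xi$, and so $\xi(I)=v(I)$.
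\end{proof}

By Lemmas \ref{lem:red} and \ref{lem:seq}, stability follows if every ordering problem of the relevant kind with positive value has a retailer that is active in all optimal plans. For one product this is easy. The following proposition is in essence due to Mas-Colell (1980).

\begin{proposition}\label{prop:one}
If $d=1$ and $C(Q)/Q$ is nonincreasing, then the retailers' game with cost $C$ is balanced.
\end{proposition}

\begin{proof}
Consider an ordering problem with cost $C$ and positive value. Suppose that each retailer $i$ is inactive in an optimal plan, with total $Q^i>0$ and unit cost $\mu_i$. Adding an order of $i$ to this plan does not improve it, so $u_i(z_i)\le C(Q^i+z_i)-C(Q^i)\le\mu_iz_i$ for all $z_i\in Z_i$. Then the plan with the largest $\mu_i$ has nonpositive value, a contradiction.
\end{proof}

In a game of Guardiola et al. (2023), a group of retailers does best together with all the suppliers, and it then faces a cost of this kind. A core allocation of that retailers' game, with zero for the suppliers, is therefore stable. This confirms their balancedness theorem. We return to their allocation rules in Example \ref{ex:alt}.

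\section{Cooperation in problems with two products}

The argument of this section works in slightly greater generality at no extra cost. Write an order as $(x,y)$, where $x\in\R_+$ is the quantity of product $1$ and $y\in\R^{d-1}_+$ collects the others. For $\mu\in[0,\infty]$ let
\[
\pi_i(y;\mu):=\max\{u_i(x,y)-\mu x:(x,y)\in Z_i\},
\]
with $\max\emptyset=-\infty$. This is what retailer $i$ earns from $y$ when it can buy product $1$ at the unit price $\mu$. Consider the following condition.
\begin{description}
\item[(A)] For every $i\in N$ and $\mu\in[0,\infty]$, the function $\pi_i(\,\cdot\,;\mu)$ is supermodular.
\end{description}
\textit{If $d=2$, then (A) always holds}, because every function of one real variable is supermodular. For $d>2$ it holds if each retailer uses at most one product besides product $1$. It also holds if each $u_i$ is supermodular on a sublattice, either in the usual order or with the first coordinate reversed, since partial maximization preserves supermodularity (Topkis, 1998).

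The next lemma is the key step. We rank the retailers by the marginal cost of product $1$ in an optimal plan that does without them. We then show, one retailer at a time, that an initial group cannot make a profit if it buys product $1$ at that marginal cost and bears the stand-alone cost of the other products.

\begin{lemma}\label{lem:key}
Consider an ordering problem that satisfies (CC) and (A) and has optimal value $W>0$. Then some retailer is active in every optimal plan.
\end{lemma}

\begin{proof}
Suppose not. For each retailer $r$ choose an optimal plan in which $r$ is inactive, and let $\mu_r$ be the value of $\lambda_1$ at its total. Number the retailers so that $\mu_1\le\dots\le\mu_n$. Put $\Gamma_0:=0$ and, for $y_1,\dots,y_r\in\R_+^{d-1}$,
\[
\Gamma_r(y_1,\dots,y_r):=\sum_{i\le r}\pi_i(y_i;\mu_r)-C\Big(0,\sum_{i\le r}y_i\Big).
\]
By (A) and (P3), $\Gamma_r$ is supermodular. We prove by induction that $\Gamma_r\le0$ everywhere.

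Let $r\ge1$. Let $(x_i^*,y_i^*)_{i\in N}$ be the plan chosen for $r$, let $(X,Y)$ be its total, and put $y^*=(y_1^*,\dots,y_r^*)$. If $\mu_r=\infty$, then $X=0$ by (P2). So $\Gamma_r(y^*)$ is finite in all cases.

Replace the orders of the retailers $i\le r$ by orders $(x_i,y_i)\in Z_i$ with $y_i\ge y_i^*$, taking $x_i=0$ if $\mu_r=\infty$. Let $t=\sum_{i\le r}(x_i-x_i^*)\ge -X$ and $D=\sum_{i\le r}(y_i-y_i^*)\ge0$. By (P2) and (CC), respectively,
\begin{align*}
C(X+t,Y)-C(X,Y)&\le\mu_rt,\\
C(X+t,Y+D)-C(X+t,Y)&\le C\Big(0,\sum_{i\le r}y_i\Big)-C\Big(0,\sum_{i\le r}y_i^*\Big).
\end{align*}
The original plan is optimal, so revenue changes by at most the sum of the two right-hand sides. That is,
\[
\sum_{i\le r}\big(u_i(x_i,y_i)-\mu_rx_i\big)-C\Big(0,\sum_{i\le r}y_i\Big)\le
\sum_{i\le r}\big(u_i(x^*_i,y^*_i)-\mu_rx^*_i\big)-C\Big(0,\sum_{i\le r}y^*_i\Big).
\]
We draw two conclusions from this inequality. Maximizing over the $x_i$ gives
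\begin{equation}\label{eq:up}
\Gamma_r(y)\le\Gamma_r(y^*)\qquad\text{for all }y\ge y^*.
\end{equation}
Changing only the order of the inactive retailer $r$, from $(0,0)$ to $(x_r,0)$, gives
\begin{equation}\label{eq:zero}
\pi_r(0;\mu_r)=0 .
\end{equation}

Now let $y$ be arbitrary and put $y'=y\wedge y^*$. By supermodularity and (\ref{eq:up}),
\[
\Gamma_r(y)\le\Gamma_r(y')+\Gamma_r(y\vee y^*)-\Gamma_r(y^*)\le\Gamma_r(y').
\]
Since $y_r^*=0$, we have $y_r'=0$. Each $\pi_i$ is nonincreasing in $\mu$, so (\ref{eq:zero}) and the induction hypothesis give
\[
\Gamma_r(y')\le\Gamma_{r-1}(y'_1,\dots,y'_{r-1})\le0 .
\]
This completes the induction.

Finally, consider the plan chosen for $r=n$. By (P2) with $t=-X$, we have $C(X,Y)\ge C(0,Y)+\mu_nX$. Therefore
\[
W\le\sum_{i\in N}\big(u_i(x_i^*,y_i^*)-\mu_nx_i^*\big)-C(0,Y)\le\Gamma_n(y^*)\le0,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:two}
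The MP-game of every two-product situation with complementarities is pivotal and totally balanced. The same holds for situations with complementarities and any number of products, provided that (A) holds.
\end{theorem}

\begin{proof}
Let $a\in\R^I_+$ with $E(a)>0$, and consider the ordering problem of Lemma \ref{lem:red}. Its cost satisfies (CC). Passing from $u_i$ to $\tilde u_i$ lowers $\pi_i(y;\mu)$ by exactly $a_i$ if $y\ne0$, and by at most $a_i$ if $y=0$. For two incomparable vectors, only their minimum can be $0$ in the supermodular inequality, so (A) is preserved.

By Lemma \ref{lem:key}, some retailer is active in all optimal plans. By Lemma \ref{lem:red}, it belongs to all critical coalitions. Thus the game is pivotal, and it is balanced by Lemma \ref{lem:seq}. Its subgames satisfy the same hypotheses.
\end{proof}

The theorem has a converse. If a technology $C$ is already committed to producing the volumes $Q^0$, new retailers face the cost $C(Q^0+Q)-C(Q^0)$.

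\begin{corollary}\label{cor:iff}
A cost function $C$ on $\R^2_+$ satisfies (CC) if and only if, for every $Q^0\in\R^2_+$, every retailers' game with cost $C(Q^0+\cdot)-C(Q^0)$ is balanced.
\end{corollary}

\begin{proof}
The shifted costs inherit (CC), so Theorem \ref{th:two} gives one direction. If (CC) fails, there are $Q^0,D_1,D_2\ge0$ such that the shifted cost $C^0$ satisfies $C^0(D_1+D_2)>C^0(D_1)+C^0(D_2)$. Take two retailers with $Z_i=\{0,D_i\}$ and $u_i(D_i)>C^0(D_1+D_2)$. Each orders $D_i$ in every coalition, so $v(\{1,2\})<v(\{1\})+v(\{2\})$.
\end{proof}

Because revenues are unrestricted, we can also drop transferable utility. Let retailer $i$ have a continuous utility $U_i(z_i,t_i)$ for receiving $z_i\in Z_i$ and paying $t_i\in\R$. Assume that each $U_i(z_i,\cdot)$ is a decreasing bijection of $\R$. An outcome $(z_i,t_i)_{i\in R}$ is feasible for $R$ if $t(R)\ge C(z(R))$.

\begin{corollary}\label{cor:ntu}
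Let $C$ be a cost function on $\R^2_+$ satisfying (CC), and let the utilities be as above. Then $N$ has a feasible outcome such that no coalition has a feasible outcome that all its members strictly prefer.
\end{corollary}

\begin{proof}
Let $t_i(z_i,\alpha_i)$ be the payment that gives utility $\alpha_i$ with the order $z_i$. It is continuous. For $\alpha\in\R^N$ put
\[
v^\alpha(R):=\max_z\Big\{\sum_{i\in R}t_i(z_i,\alpha_i)-C(z(R))\Big\},\qquad V(R):=\{\alpha:v^\alpha(R)\ge0\}.
\]
Then $V(R)$ consists of the utility levels that $R$ can secure for its members. It is nonempty, closed and closed under decreasing coordinates, and it depends only on the coordinates in $R$. By compactness of the $Z_i$, these coordinates are bounded above on any part of $V(R)$ on which they are bounded below.

For such sets, Scarf (1967) proved the following. Suppose that $\bigcap_{R\in\mathcal F}V(R)\subseteq V(N)$ for every family $\mathcal F$ with weights $\delta_R>0$ such that $\sum_{R\ni i}\delta_R=1$ for all $i$. Then some point of $V(N)$ is interior to no $V(R)$ with $R\neq\emptyset$. Such a point gives the required outcome.

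For fixed $\alpha$, the game $v^\alpha$ is the sum of an additive game and a two-product retailers' game with cost $C$. By Theorem \ref{th:two} it has a core element $x$. If $\alpha\in V(R)$ for all $R\in\mathcal F$, then $v^\alpha(N)=\sum_R\delta_Rx(R)\ge\sum_R\delta_Rv^\alpha(R)\ge0$. So Scarf's condition holds.
\end{proof}

In view of Proposition \ref{prop:one}, one might hope that nonincreasing unit prices suffice for two products. They do not: such games can be almost as unstable as any superadditive game.

\begin{proposition}\label{prop:sqrt}
Let $q$ be a prime power and $n=q^2+q+1$. There is a two-product MP-situation with $n$ retailers, $M=\emptyset$, $H=0$ and continuous wholesale bills with nonincreasing unit prices, whose game satisfies $\kappa(v)>\sqrt n-1$.
\end{proposition}

\begin{proof}
Let the retailers be the points of a projective plane of order $q$, with lines $R_1,\dots,R_n$. Each line has $\ell=q+1$ points, each point lies on $\ell$ lines, and any two lines meet. Put $B=6n$ and let both products have the bill
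\[
w(Q):=\min\Big\{2Q,\ \min_{1\le s\le n}(1+B^{-s})\max\{Q,\ell B^s\}\Big\}.
\]
It is continuous and nondecreasing, $w(Q)/Q$ is nonincreasing, and $g(Q):=w(Q)-Q\ge0$. Each retailer either orders nothing or chooses the index $s$ of a line through it. In that case it orders $(B^s,B^{n+1-s})$ and earns $B^s+B^{n+1-s}+2+1/\ell$. A plan with $\nu\ge1$ active retailers and total $Q$ has the value
\[
\nu(2+1/\ell)-g(Q_1)-g(Q_2).
\]

Let $h$ be the largest index chosen. If fewer than $\ell$ retailers choose $h$, then
\[
B^h\le Q_1\le(\ell-1)B^h+nB^{h-1}\le(\ell-\tfrac12)B^h .
\]
In the definition of $w(Q_1)$, the term $2Q_1$ and the terms with $s<h$ exceed $Q_1$ by at least $B$. Those with $s\ge h$ exceed it by at least $B/2$. Hence $g(Q_1)\ge3n$, and the value of the plan is not positive. The same argument, with product $2$, applies to the smallest index chosen.

In a plan with positive value, each of the two extreme indices is therefore chosen by an entire line. Since lines meet, the two indices coincide. As $g(\ell B^s)=\ell$ for $1\le s\le n$, every such plan has value $1$. Thus $v(N)=v(R_s)=1$ for all $s$. Adding the inequalities $x(R_s)\ge1$ gives $x(N)\ge n/\ell>q>\sqrt n-1$.
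\end{proof}

\section{Stable allocations that pay the suppliers}

The altruistic allocation of Guardiola et al. (2023) charges each retailer the average cost of the optimal plan for its own order. Their SC-allocation then transfers an amount $\beta$ from each retailer to the suppliers. The stability of both rests on Lemma 4.4 of the arXiv version of their paper, which does not hold in general.

\begin{example}\label{ex:alt}
Take one supplier with unit cost $c(q)=\min\{5,1+96/q\}$ and wholesale unit price $c(q)+1$. Two retailers, each limited to $24$ units, sell at the prices $10-q/10$ and $7-q/2$. The marginal revenue of retailer $1$ always exceeds $5$, so it orders $24$ units. Further units cost $1$ each, so retailer $2$ orders $6$. The unit cost is then $21/5$, and the altruistic allocation gives retailer $2$ the payoff $6(4-21/5)<0$. Consequently $\beta<0$, and the SC-allocation gives the supplier a negative payoff. Neither allocation is in the core.
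\end{example}

Sequential allocations achieve the purpose of the SC-allocation, and they do so for two products. Let $\bar\xi$ be their average over all orders of the players. By part (i) below, it is the average lexicographic value of Tijs et al. (2011).

\begin{theorem}\label{th:rule}
Let $(I,v)$ be the MP-game of a situation that satisfies the hypotheses of Theorem \ref{th:two}.
\begin{description}
\item[(i)] For each order, the sequential allocation is the lexicographic maximum of the core. The first player $l$ receives $v(I)-v(I\setminus\{l\})$.
\item[(ii)] The allocation $\bar\xi$ is in the core. It gives a supplier $j$ a positive payoff if and only if $v(I)>v(I\setminus\{j\})$.
\end{description}
\end{theorem}

\begin{proof}
(i) By Theorem \ref{th:two} and Lemma \ref{lem:seq}, $\xi$ is in the core. Let $x$ be a core element that agrees with $\xi$ on the players before $l$. Since $x\ge0$, we have $x\ge a^{l-1}$. Let $T\not\ni l$ attain $E_{-l}(a^{l-1})$. As $I$ is critical at $a^{l-1}$,
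\[
E_{-l}(a^{l-1})\le(x-a^{l-1})(T)\le(x-a^{l-1})(I)-x_l=E(a^{l-1})-x_l .
\]
Hence $x_l\le\xi_l$. The payoff of the first player follows from (\ref{eq:seq}) and monotonicity.

(ii) The core is convex, and its elements satisfy $0\le x_j\le v(I)-v(I\setminus\{j\})$. By (i), the upper bound is attained whenever $j$ comes first.
\end{proof}

\begin{example}
Three retailers can each sell one unit for a revenue of $3$. Retailer $1$ needs product $1$, retailer $2$ needs product $2$, and retailer $3$ accepts either. Let $H=0$ and $w_1(Q)=w_2(Q)=3Q$. Supplier $s_1$ makes product $1$ at cost $\min\{3Q,2\}$, and supplier $s_2$ makes product $2$ at cost $\min\{3Q,3\}$. Then $v(\{3\})=0$ and
\[
v(\{1,s_1\})=1,\qquad v(\{2,3,s_2\})=3,\qquad v(\{1,3,s_1\})=v(I)=4,
\]
so the game is not convex. Every sequential allocation gives $3$ to retailer $3$, and $1$ to whichever of retailer $1$ and supplier $s_1$ comes first. Hence $\bar\xi=(\frac12,0,3;\frac12,0)$.
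\end{example}

\section{MP-games with many products}

With three or more products, the optimal plans need not have a common active retailer. The next lemma shows that they must still overlap heavily.

\begin{lemma}\label{lem:many}
Consider an ordering problem with $d$ products that satisfies (CC) and has optimal value $W>0$. Let finitely many optimal plans $s$ carry weights $\delta_s>0$. Suppose that, for each retailer, the plans in which it is active have total weight at most $1$. Then $\sum_s\delta_s\le3d$. If the cost is separable, then $\sum_s\delta_s\le d$.
\end{lemma}

\begin{proof}
Let $P^s$ be the total of plan $s$, and suppose that $\sum_s\delta_s>3d$. A plan may be replaced by several copies that share its weight. So, for $k=1,\dots,d$ in turn, we can remove from the remaining plans
\begin{itemize}
\item a group $\mathcal A_k$ of weight $2$ with the largest values of $P^s_k$, and then
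\item a group $\mathcal B_k$ of weight $1$ with the smallest values of $\lambda_k(P^s)$.
\end{itemize}
Let $z$ be a plan that is left over. Let $P$ be its total and $\lambda=(\lambda_k(P))_k$. Then $P^s_k\ge P_k$ for $s\in\mathcal A_k$, and $\lambda_k(P^s)\le\lambda_k$ for $s\in\mathcal B_k$.

For vectors $Y\ge0$ that vanish wherever $P$ does, put $\Phi(Y):=C(Y)-\lambda\cdot Y$. This function is finite and satisfies (CC). It is nondecreasing on $[0,P]$: if $t\ge0$ and $Y+te_k\le P$, then (CC) and (P2) give
\[
C(Y+te_k)-C(Y)\ge C(P)-C(P-te_k)\ge\lambda_kt .
\]
Put $F:=\Phi(P)\ge0$ and $f_k:=\Phi(P_ke_k)$. By (P1), $F\le\sum_kf_k$.

Let $\sigma_i:=u_i(z_i)-\lambda\cdot z_i$, so that $\sigma(N)=W+F$. Cancelling the order of $i$ does not improve $z$, so $\sigma_i\ge\Phi(P)-\Phi(P-z_i)\ge0$. Let $o_s$ be the sum of $\sigma_i$ over the retailers that are active in $s$. The assumption on the weights gives
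\begin{equation}\label{eq:load}
\sum_s\delta_so_s\le W+F .
\end{equation}

We now bound the numbers $o_s$ from below. Let $R$ be any set of retailers that are inactive in $s$, let $Y=z(R)$, and let $Y^{-k}$ be $Y$ with coordinate $k$ set to zero. Adding the orders $z_i$, $i\in R$, does not improve $s$, so
\[
\sigma(R)\le C(P^s+Y)-C(P^s)-\lambda\cdot Y .
\]
If $s\in\mathcal B_k$, add first $Y_ke_k$ and then $Y^{-k}$. By (P2) and (P1), the increase in cost is at most $\lambda_kY_k+C(Y^{-k})$. Hence
\begin{equation}\label{eq:B}
\sigma(R)\le\Phi(Y^{-k})\qquad\text{for }s\in\mathcal B_k .
\end{equation}
If $s\in\mathcal A_k$, then $P^s\ge P_ke_k$, and two applications of (CC) give
\[
\sigma(R)\le\Phi(P_ke_k+Y)-f_k\le\Phi(P_ke_k+Y^{-k})+\Phi(Y)-\Phi(Y^{-k})-f_k .
\]
Both $P_ke_k+Y^{-k}$ and $Y$ lie in $[0,P]$, so
\begin{equation}\label{eq:A}
\sigma(R)\le2F-f_k-\Phi(Y^{-k})\qquad\text{for }s\in\mathcal A_k .
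\end{equation}

Choose $s\in\mathcal A_k$ and $s'\in\mathcal B_k$ with the smallest values of $o$ in their groups. Apply (\ref{eq:A}) to the set $R$ of all retailers inactive in $s$, and (\ref{eq:B}) to the set $R'\subseteq R$ of those inactive in both $s$ and $s'$. Since $\Phi$ is nondecreasing on $[0,P]$, the sum of the two inequalities yields $\sigma(R)+\sigma(R')\le2F-f_k$. On the other hand, $\sigma(R)=W+F-o_s$ and $\sigma(R')\ge W+F-o_s-o_{s'}$. Therefore
\[
2o_s+o_{s'}\ge2W+f_k .
\]
The groups $\mathcal A_k$ and $\mathcal B_k$ have weights $2$ and $1$, so together they contribute at least $2W+f_k$ to the left side of (\ref{eq:load}). The groups are disjoint, so that side is at least $2dW+F$, a contradiction.

Now let $C$ be separable and suppose that $\sum_s\delta_s>d$. Remove only the groups $\mathcal B_k$, and define everything else as before. Now $\Phi(Y^{-k})\le\Phi(P^{-k})=F-f_k$, so (\ref{eq:B}) gives $o_s\ge W+f_k$ for $s\in\mathcal B_k$. These groups contribute at least $dW+F$ to the left side of (\ref{eq:load}). The leftover plan $z$ has $o_z=W+F>0$ and positive weight, which again contradicts (\ref{eq:load}).
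\end{proof}

\begin{theorem}\label{th:many}
Let $d\ge2$, and consider the games with $v(I)>0$ of MP-situations with complementarities and $d$ products.
\begin{description}
\item[(i)] Every such game has $\kappa(v)\le3d$. If $H$ is separable, then $\kappa(v)\le d$.
\item[(ii)] For every $\varepsilon>0$, some such game with $H=0$ has $\kappa(v)>d-1-\varepsilon$.
\end{description}
\end{theorem}

\begin{proof}
(i) Fix $\theta>3d$, or $\theta>d$ if $H$ is separable. Let $(a,W)$ solve the linear program
\[
\min\{a(I)+\theta W:\ a(T)+W\ge v(T)\text{ for all }T\subseteq I,\ a\ge0,\ W\ge0\}.
\]
Since $(0,v(I))$ is feasible, the optimal value is at most $\theta v(I)$.

Suppose that $W>0$, so that $W=E(a)$. An optimal dual solution gives weights $\delta_T\ge0$ with $\sum_{T\ni l}\delta_T\le1$ for every player $l$. By complementary slackness they add up to $\theta$ and are carried by coalitions that are critical at $a$. Replace each of these coalitions by an optimal plan as in Lemma \ref{lem:red}, noting that $\tilde C$ is separable if $H$ is. The weighted plans contradict Lemma \ref{lem:many}. Hence $W=0$ and $\kappa(v)\le\theta$. Now let $\theta$ decrease to its bound.

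\medskip
(ii) We first build an auxiliary game with membership fees, and then approximate it by MP-games.

\textit{The auxiliary game.} Fix an integer $L\ge1$. A \textit{level vector} $\ell$ has integer entries with $0\le\ell_k\le L$ for $k<d$ and $0\le\ell_d\le(d-1)L$. For $1\le k\le d-1$ and $1\le s\le L$, the \textit{option} $(k,s)$ is the level vector with entry $L+1-s$ in position $k$, entry $(k-1)L+s$ in position $d$, and zeros elsewhere. The options $(k,1),\dots,(k,L)$ form \textit{group} $k$. An option $p$ is \textit{open} at $\ell$ if $p\le\ell$.

Starting from $G_1=0$, define for $k=1,\dots,d-1$
\[
\rho_k:=1+G_k,\qquad\gamma_k:=(k-1)\rho_k,\qquad G_{k+1}:=G_k+L\gamma_k,
\]
and then
\[
K_k:=L\sum_{k<h<d}\rho_h,\qquad V_k:=1+G_k+(L-1)\gamma_k .
\]
The level vector $\ell$ costs $\sum_{k=1}^dF_k(\ell_k)$, where $F_k(0)=0$ for all $k$ and, for each option $(k,s)$,
\[
F_k(L+1-s):=K_k+(L-s)\gamma_k,\qquad F_d((k-1)L+s):=G_k+s\gamma_k .
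\]
All these fees are nondecreasing in the level.

Each retailer has a list of options, and it earns a fixed revenue if at least one of them is open. For each group $k$ there is a retailer with revenue $V_k$ who lists group $k$. For each option $(k,s)$ and each $1\le h<k$ there is a retailer $(h,k,s)$ with revenue $\rho_k$ who lists group $h$ and the option $(k,s)$. Let $v_0(R)$ be the maximum, over all $\ell$, of the revenue of $R$ minus the fees.

The retailers who list $(k,s)$ have total revenue $V_k+K_k+\gamma_k$, and this option costs $K_k+G_k+L\gamma_k$. Their coalition is therefore worth at least $1$. There are $(d-1)L$ options, and no retailer lists more than $L+1$. Hence every $x$ that satisfies all coalitions has
\begin{equation}\label{eq:low}
x(N)\ge(d-1)\frac{L}{L+1}.
\end{equation}

We claim that $v_0(N)=1$. Fix a level vector at which some option is open; the others yield no revenue. Let $J$ be the set of groups with an open option, and let $r=\max J$. The open options of a group $k\in J$ are those with $s$ in some interval $\{a_k,\dots,b_k\}$. The total revenue is at most
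\[
\sum_{k\in J}\big(V_k+K_k+(b_k-a_k+1)\gamma_k\big)-(|J|-1)\rho_r ,
\]
because the sum counts every retailer with an open option, and it counts the retailers $(h,r,b_r)$ with $h\in J\setminus\{r\}$ twice. The fees are at least
\[
\sum_{k\in J}\big(K_k+(L-a_k)\gamma_k\big)+G_r+b_r\gamma_r .
\]
So the profit is at most
\[
1+\sum_{k\in J\setminus\{r\}}\big(1+G_k+b_k\gamma_k-\rho_r\big).
\]
For $k<r$ we have $1+G_k+b_k\gamma_k\le1+G_{k+1}\le\rho_r$, which proves the claim. By (\ref{eq:low}), $\kappa(v_0)\ge(d-1)L/(L+1)$.

\textit{Approximation by MP-games.} Let $B>1$, $M=\emptyset$ and $H=0$. Take the concave wholesale bills
\[
w_k(Q):=\min_{\ell_k}\big\{F_k(\ell_k)+B^{-2\ell_k-1}Q\big\}.
\]
To an option $p$ associate the order with $B^{2p_k}$ units of each product $k$ with $p_k\ge1$, and nothing else. Let $Z_i$ consist of $0$ and the orders of the options listed by $i$. Each of these nonzero orders earns the revenue of $i$.

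Given $\ell$, the linear terms of the bills charge at most $2/B$ for the order of an open option, and at least $B$ for the order of any other option. A coalition maximizes jointly over its orders and over $\ell$, so the MP-game converges to $v_0$ as $B\to\infty$. Since $v_0(N)>0$, its stability ratio converges to $\kappa(v_0)$. It remains to choose first $L$ and then $B$ large enough.
\end{proof}

In particular, for every $d\ge3$ some situation with complementarities has an empty core. So Theorem \ref{th:two} cannot be extended to more products without a restriction such as (A).

\section{Concluding remarks}

Under cost complementarities, the stability of a distribution chain is governed by the number of its products, however many firms take part. With two products the core is nonempty for all retailer revenues, and a stable allocation can pay every supplier that adds to the joint profit. With $d$ products the worst-case stability ratio grows linearly in $d$. Nonincreasing unit prices, which are enough for one product, allow an unbounded ratio for two.

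We have not found the exact worst-case ratio for $d\ge3$. For separable costs it lies between $d-1$ and $d$, and Theorem \ref{th:two} shows that the lower value is correct for $d=2$. We expect it to be correct for every $d$. Two other cases lie outside our results. One is that of several suppliers who each make both products with different joint technologies, because a minimum of cost functions with complementarities need not satisfy (CC). The other is that of retailers who enter each other's markets, raised by Guardiola et al. (2023).

\end{document}
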